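# EFFICIENT ESTIMATION OF A REGRESSION SLOPE FROM SAMPLES CONDITIONAL ON THE RESPONSE

Claude

*Autonomous unpublished manuscript*

The linear model $Y=\beta^TX+\varepsilon$ is considered for data sampled conditionally on $Y$, or selected with an unknown probability depending on $Y$. The error density and the distribution of $X$ are unknown, too. For normal errors the odds ratio function determines only $\beta/\sigma^2$. We construct an estimator of $\beta$ itself, which needs no knowledge of the sampling scheme. Suppose that the error density is positive, Lipschitz and not normal, that one covariate with nonzero coefficient has a positive, bounded Lipschitz density given the others, that the score is square integrable and that $\beta$ is interior to a known compact set. Then the estimator is $\sqrt n$-consistent and asymptotically normal, with estimable covariance matrix, whenever the sampled responses are not confined to two translates of an arithmetic progression. Four suitable values of $Y$ are thus enough. Under further integrability conditions the estimator attains the semiparametric information bound if the sampled responses are bounded. It also does so for bounded covariates and a selection probability which is locally bounded away from zero.

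**1. Introduction and outline.** A case-control study fixes the value of a binary response $Y$ and then observes the covariates $X$. By the theorem of Prentice and Pyke [13], the slope of a logistic regression can be estimated from such data without regard to the sampling scheme. Osius [12] extended this to arbitrary responses sampled at finitely many values. His results apply when the odds ratio function of $X$ and $Y$ is known up to a finite-dimensional parameter. But they give only a partial answer for the basic model with a continuous response,

$$Y=\beta^TX+\varepsilon,\qquad \varepsilon\text{ independent of }X.\tag{1.1}$$

With normal errors the odds ratio parameter is $\beta/\sigma^2$. Section 8 of [12] therefore offers tests of linear hypotheses, but no confidence region for $\beta$ unless $\sigma^2$ is estimated from other data.

Our aim is to obtain such confidence regions when the density $f$ of $\varepsilon$ is *unknown*. In this larger model the normal density is an exceptional case. To see why, let $X$ be univariate and sample it at the levels $Y=-1,0,1$. With $\varphi=\log f$, the log-density ratios between adjacent levels are, up to constants,

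$$\varphi(1-\beta x)-\varphi(-\beta x)\qquad\text{and}\qquad\varphi(-\beta x)-\varphi(-1-\beta x).$$

The second curve is the first one shifted by $1/\beta$. For normal errors both are straight lines and the shift cannot be seen.

The statistical difficulty is that there are three infinite-dimensional nuisance parameters: the distribution of $X$, the sampling scheme and $f$. We remove all three at once by using *cycles*, that is, groups of observations whose responses can be permuted without changing their set of residuals. Counting approximate cycles leads to a single estimator $\hat\beta$ for finite designs, truncated samples and samples with unknown selection probabilities. Under the regularity and identifiability conditions of Section 2 we show that

$$\sqrt n(\hat\beta-\beta)\xrightarrow{\mathcal L}N(0,\mathbf I^{-1}),$$

and we estimate $\mathbf I$ consistently. If the responses or the covariates are bounded, in the precise sense of Condition (EF), then $\mathbf I$ is the efficient information. In that setting, and for designs not contained in two translates of an arithmetic progression, *a regular estimator of $\beta$ exists if and only if the errors are not normal*.

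Earlier asymptotic theory assumes more or estimates less. Jewell [8] and Bickel and Ritov [2] leave $f$ unspecified but use the known form of the sampling scheme. Chen [5] and Liang and Qin [11] allow an unknown scheme for a parametric regression model, and Kouridakis et al. [10] treat unknown truncation for standard normal errors. Chen, Lin, Yao and Zhou [6] leave both unknown but estimate $\beta$ only up to scale. The closest work is that of Zhang et al. [17]. They showed, under smoothness assumptions, that additive noise models can remain identifiable under unknown selection on the response, and they proposed two fitting methods. The idea that nonnormality identifies the model is therefore theirs. To our knowledge no rate of convergence, limit distribution or efficient estimator has been obtained for the full slope. The step taken here corresponds, in the errors-in-variables model, to that from Reiersøl's identification theorem [14] to the efficient estimator of Bickel and Ritov [1].

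Several of our tools have predecessors. Permuting responses to eliminate *two* nuisance factors goes back to Kalbfleisch [9]; see also [11]. Cycles are continuous analogues of the moves on contingency tables in [7], and the most important one is the Thomsen hexagon of web geometry [3]. Infinitely many estimating functions are combined by regularization as in [4].

Section 2 introduces the model and Section 3 the cycles. The estimator is defined in Section 4, and its asymptotic normality is stated in Section 5. In Section 6 we show that cycles carry all the information about $\beta$. Proofs are in the Appendix.

**2. The model.** Write $x=(v,w)\in\mathbb R\times\mathbb R^{S-1}$ and accordingly $\beta=(\beta_1,\beta_W)$. The component $w$ is absent for $S=1$. We observe $n$ independent pairs $(X_i,Y_i)$ with distribution

$$P(dx,dy)=f(y-\beta^Tx)\,A(dx)\,B(dy),\tag{2.1}$$

where $A$ and $B$ are unknown measures. An intercept is absorbed in $f$. The support $\Omega_Y$ of $B$ is the support of the sampled responses and will be called the *design*.

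EXAMPLE 1 (Sampling conditional on $Y$). Let (1.1) hold in a population where $X$ has distribution $A$ and $Y$ has density $f_Y$. Draw $y$ from a distribution $\nu$ with bounded, for example finite, support and then $X$ given $Y=y$. This gives (2.1) with $B(dy)=\nu(dy)/f_Y(y)$.

EXAMPLE 2 (Unknown selection). Let a member of the same population be recorded with probability $\pi(y)$, where $\pi$ is merely measurable. Then $B(dy)$ is proportional to $\pi(y)\,dy$. Truncation to an unknown set is a special case. A further selection factor depending on $x$ only changes $A$.

The following conditions are assumed throughout. The third one holds in both examples.

CONDITION (R1). $f$ is a positive and Lipschitz continuous probability density.

CONDITION (R2). $\beta_1\ne0$ and $A(dx)=a(v,w)\,dv\,Q(dw)$ for a probability measure $Q$. The function $a\ge0$ is bounded, and Lipschitz in $v$ uniformly in $w$. Under $P$, the vector $W$ is not concentrated on a hyperplane.

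CONDITION (R3). $\sup_yB[y,y+1]<\infty$.

CONDITION (R4). The score $\mathbf s(x,y)=-x\,\varphi'(y-\beta^Tx)$ is square $P$-integrable.

Note that (R1) implies $\varphi(t)\to-\infty$ as $t\to\pm\infty$.

We call the design *rich* if it is not contained in a set $\{y',y''\}+d\mathbb Z$ with $d>0$. With the notation $\chi_\omega(t)=\exp(\mathrm i\omega t)$, this means that for every $\omega\neq0$ the function $\chi_\omega$ takes at least three values on $\Omega_Y$. Any design with a finite accumulation point is rich, and so is $\{0,1,\sqrt2,\sqrt3\}$. Identifiability will follow from:

CONDITION (ID). One of the following holds:

(a) $a>0$, the design is rich and $f$ is not normal.

(b) $a>0$, the design has at least three points, and in at least one tail $\varphi(t)/t^2$ tends to $0$ or to $-\infty$.

(c) $B$ has a positive Lebesgue density and $f$ is not normal.

Case (b) includes Student, logistic, Laplace and Gumbel errors. Case (c) allows bounded covariates.

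**3. Cycles.** A *pattern* is a pair $(\sigma,\tau)$ of permutations of $\{1,\dots,m\}$, $m\ge2$. For $b\in\mathbb R^S$ with $b_1\neq0$, the points $(x_i,y_i)$, $i=1,\dots,m$, form a *cycle* with this pattern if $u_i=b^Tx_i$ satisfies

$$y_{\sigma(i)}-u_i=y_{\tau(i)}-u_{\tau(i)}\qquad\text{for all }i.\tag{3.1}$$

Replacing $y$ by $y^\sigma=(y_{\sigma(i)})$ then preserves the covariates, the responses and the residuals, up to their order. For $b=\beta$ both arrangements have the same likelihood, whatever $f$, $A$ and $B$ are.

Call the least element $i^*$ of the $\tau$-orbit of $i$ its *root*. The equations (3.1) can be solved for $u$ exactly when $y$ belongs to

$$\mathcal Y=\Big\{y\in\mathbb R^m:\sum_{i\in O}(y_{\sigma(i)}-y_i)=0\text{ for every orbit }O\text{ of }\tau\Big\}.$$

The solutions are

$$u_i=t_{i^*}+o_i(y),\qquad x_i=\big((u_i-b_W^Tw_i)/b_1,\;w_i\big).\tag{3.2}$$

Here $t$ has one free coordinate for each root. The offsets are given by $o_{i^*}=0$ and $o_{\tau(i)}=o_i+y_{\tau(i)}-y_{\sigma(i)}$. Three kinds of patterns will be used in the proofs.

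1. *Ties*: $m=2$ and $\sigma=\tau$ is the transposition. Here (3.1) says $u_1=u_2$.
2. *Hexagons*: $m=3$, $\sigma(i)=i-1$ and $\tau(i)=i+1$ modulo 3. Here $\mathcal Y=\mathbb R^3$, and (3.1) says that $u_i+y_{i+1}$ does not depend on $i$.
3. *Double cycles*: $m=2l$, $\sigma$ interchanges $i$ and $i+l$, and $\tau$ has the orbits $\{1,\dots,l\}$ and $\{l+1,\dots,2l\}$. They are needed only for efficiency in designs contained in an arithmetic progression.

We use $(t,w,y)$ as coordinates for the cycles of a pattern and put

$$\mu_b(dt,dw,dy)=|b_1|^{-m}\prod_ia(x_i)\cdot1\{y\in\mathcal Y\}\,dt\,Q^m(dw)\,B^m(dy).\tag{3.3}$$

A *weight* $k(t,w,y)$ is a product of tent functions $(1-|z-c|/d)^+$, one for each coordinate $z$, with rational $c$ and $d>0$. There are countably many weights, and a locally integrable function orthogonal to all of them vanishes almost everywhere. A pattern and a weight define the contrast

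$$M(b)=\int k\cdot\Big[\prod_if(y_i-\beta^Tx_i)-\prod_if(y_{\sigma(i)}-\beta^Tx_i)\Big]d\mu_b,\tag{3.4}$$

which satisfies $M(\beta)=0$.

For $b=\beta$ let $\Lambda=\prod_if(y_i-u_i)\cdot\mu_\beta$. The *cycle sum* of a function $\gamma(x,y)$ is

$$\partial\gamma=\sum_i[\gamma(x_i,y_i)-\gamma(x_i,y_{\sigma(i)})].$$

Under $k\cdot\Lambda$, each of the $2m$ points in this sum has a bounded density with respect to $P$ (cf. Appendix A.1). Hence there is a bounded function $g$, the *cycle score*, with

$$E[g\gamma]=\int k\cdot\partial\gamma\,d\Lambda\qquad\text{for all }\gamma\in L_1(P).\tag{3.5}$$

Functions of $x$ alone, of $y$ alone or of $\varepsilon=y-\beta^Tx$ alone have cycle sum zero. In particular $Eg=0$.

THEOREM 1 (Identification). *Under Condition* (ID) *the following hold.*

(a) *For every $b\ne\beta$ with $b_1\neq0$ there is a hexagon weight with $M(b)\ne0$.*

(b) *For every nonzero $\eta\in\mathbb R^S$ there is a hexagon weight with $E[g\,\mathbf s^T]\eta\neq0$.*

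Lemma 1 below shows that $M(b)$ is a functional of $P$, so $P$ determines $\beta$. Neither nonnormality nor richness can be omitted from (ID)(a). For normal $f$ and any design, the distributions of $X$ given $Y=y$, $y\in\Omega_Y$, also arise from a population with another slope. For any design which is not rich, the same happens with some nonnormal $f$. Both examples are given in Appendix A.2.

**4. Estimation.** From now on $\beta$ is an interior point of a known compact set $\Theta\subset\{b:b_1\ne0\}$. Exact cycles do not occur in the data, so we admit a tolerance $h=n^{-4/7}$. For $m$ points and $u_i=b^Tx_i$ put

$$F_b(x,y)=k\big((u_i)_{i=i^*},w,y\big)\,1\{y\in\mathcal Y\}\prod_{i\ne i^*}\frac{1\{|u_i-u_{i^*}-o_i(y)|\le h\}}{2h}.$$

The *cycle statistic* $H_n(b)$ is the average of

$$G_b(x,y)=F_b(x,y)-F_b(x,y^{\sigma^{-1}})$$

over all ordered $m$-tuples of distinct observations. It is set to zero if $n<m$. Let $\mathbb P_n$ denote the sample mean and $\|\cdot\|_p$ the $L_p$-norm of a random variable. Let $L$ be a common bound for $f$, $a$, their Lipschitz constants and the supremum in (R3).

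LEMMA 1. *There is a constant $C$, depending only on the pattern, the weight, $\Theta$ and $L$, such that for all $n$ and $b\in\Theta$:*

(a) *$|g|\le C$, the function $M$ is $C$-Lipschitz on $\Theta$, and $|M(b)+E[g\,\mathbf s^T](b-\beta)|\le C|b-\beta|^2$.*

(b) $\|H_n(b)-M(b)-\mathbb P_ng\|_2\le C\,(n^{-4/7}+n^{-1/2}|b-\beta|)$.

(c) *For hexagons, $\|H_n(b)-M(b)\|_{16S}\le Cn^{-5/14}$.*

Enumerate all pairs of a pattern and a weight by $j=1,2,\dots$, and set the $j$th statistic to zero as long as $n<j$. This affects finitely many $n$, so Lemma 1 remains true with a constant $C_j(L)\ge1$, which we take nondecreasing in $L$. Now multiply the $j$th weight by $2^{-j}/C_j(j)$. These factors do not depend on $P$, and the rescaled constants are summable for every $L$.

Collect the rescaled statistics, contrasts and scores in $\ell_2$-valued column vectors $\mathbf H_n$, $\mathbf M$ and $\mathbf g$. Their hexagon parts carry the superscript $\circ$. By Minkowski's inequality, Lemma 1(a), (b) hold for these vectors and (c) holds for $\mathbf H_n^\circ$. Put

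$$\mathbf D=E[\mathbf g\,\mathbf s^T],\qquad\boldsymbol\Gamma=E[\mathbf g\mathbf g^T].$$

The estimator is obtained in three steps, each involving finitely many nonzero coordinates.

1. Let $\tilde\beta$ minimize $|\mathbf H_n^\circ(b)|$ over the grid $\Theta\cap n^{-1/3}\mathbb Z^S$.
2. Let $\hat{\mathbf D}$ have the columns $n^{1/4}[\mathbf H_n(\tilde\beta)-\mathbf H_n(\tilde\beta+n^{-1/4}\mathbf e_l)]$, where $\mathbf e_1,\dots,\mathbf e_S$ are the unit vectors. Take $q=\lfloor\sqrt n\rfloor$ disjoint blocks of $q$ observations, and let $\hat{\boldsymbol\Gamma}(b)$ be the sum over the blocks of $\mathbf H_q(b)\mathbf H_q(b)^T$.
3. With $\lambda_n=1/\log n$ and the identity operator $\mathbb I$, put

$$\hat{\mathbf K}=\hat{\mathbf D}^T[\hat{\boldsymbol\Gamma}(\tilde\beta)+\lambda_n\mathbb I]^{-1},\qquad\hat{\mathbf I}=\hat{\mathbf K}\hat{\mathbf D},\qquad\hat\beta=\tilde\beta+\hat{\mathbf I}^{-1}\hat{\mathbf K}\mathbf H_n(\tilde\beta).\tag{4.1}$$

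If the grid is empty or $\hat{\mathbf I}$ is singular, $\hat\beta$ may be defined arbitrarily.

**5. Asymptotic normality.** Let $\mathcal C$ be the closed linear span of all cycle scores in $L_2(P)$. Let $\mathbf s^*$ be the componentwise projection of $\mathbf s$ on $\mathcal C$, and $\mathbf I=E[\mathbf s^*\mathbf s^{*T}]$.

THEOREM 2 (Normality). *Under Condition* (ID) *the matrix $\mathbf I$ is positive definite, $\hat{\mathbf I}\to\mathbf I$ in probability, and*

$$\sqrt n(\hat\beta-\beta)=\mathbf I^{-1}\sqrt n\,\mathbb P_n\mathbf s^*+o_P(1)\xrightarrow{\mathcal L}N(0,\mathbf I^{-1}).\tag{5.1}$$

Wald regions based on $\hat\beta$ and $\hat{\mathbf I}$ are therefore asymptotically correct, and they are computed in the same way under every sampling scheme. If normal errors cannot be ruled out, one may invert the following test instead.

COROLLARY. *Let $J$ be a finite set of coordinates for which the submatrix $\boldsymbol\Gamma_J$ is nonsingular. Whether or not Condition* (ID) *holds,*

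$$n\,\mathbf H_{n,J}(\beta)^T\,\hat{\boldsymbol\Gamma}_J(\beta)^{-1}\,\mathbf H_{n,J}(\beta)\xrightarrow{\mathcal L}\chi^2_{|J|}.$$

*Fixed subsample sizes*: In [12] the design is finite and the proportions of the subsamples are fixed. To apply Theorem 2, draw $\lfloor n-n^{2/3}\rfloor$ independent labels with these proportions, and give each label the next unused observation from its subsample. With probability tending to one no subsample is exhausted. The resulting data then coincide with an independent sample from (2.1), and the limit distribution in (5.1) is unchanged.

*Simple regression*: For $S=1$, interchanging $X$ and $Y$ in (2.1) gives a model of the same form with slope $1/\beta$. All results thus have dual versions, with the conditions interchanged accordingly. In these the selection probability has to be Lipschitz, while the covariate may be discrete.

**6. Efficiency.** Let $\mathcal N$ be the closure in $L_2(P)$ of the sums $c_1(x)+c_2(y)+c_3(\varepsilon)$ of bounded measurable functions. Up to constants this is the tangent space of the nuisance parameters. By (3.5) we have $\mathcal C\subset\mathcal N^\perp$. The question is whether finite cycles exhaust $\mathcal N^\perp$.

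CONDITION (EF). $\int f'^2/f<\infty$, and one of the following holds:

(E1) The design is bounded and has at least two points, $a>0$, and $\int\sup_v|x|^2a(v,w)\,Q(dw)<\infty$.

(E2) $X$ is bounded, and $B$ has a bounded Lebesgue density which is locally bounded away from zero.

THEOREM 3 (Completeness). *Under Condition* (EF), $\mathcal C=\mathcal N^\perp$.

The theorem needs no assumption on the angles between the three nuisance spaces, and their sum need not be closed. In the next result, regularity refers to submodels of (2.1) which are differentiable in quadratic mean; compare [16], Chapter 25.

THEOREM 4 (Efficiency). *Under Condition* (EF), *$\mathbf s^*$ is the efficient score and $\mathbf I$ the efficient information for $\beta$.*

(a) *If Condition* (ID) *holds, then $\hat\beta$ is regular, and the limit distribution of any regular estimator is a convolution of $N(0,\mathbf I^{-1})$ with some probability measure.*

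(b) *If $f$ is normal, or if the design has only two points, then $\mathbf I\beta=0$ and no regular estimator of $\beta$ exists.*

*In particular, for a rich design a regular estimator exists if and only if $f$ is not normal, and $\hat\beta$ is then efficient.*

Fixing the subsample sizes of a finite design only centers all scores within the levels of $Y$. Since functions of $y$ belong to $\mathcal N$, the information bound remains $\mathbf I$.

**7. Discussion.** Under the conditions above, a retrospective study of a continuous response yields confidence regions for the regression slope in the units of the response. Neither an external estimate of $\sigma^2$ nor a model for the errors or the selection is needed. There is also a consequence for planning. Sampling at only two values of $Y$ gives no information on the scale of $\beta$, whereas a third value is enough for errors such as the logistic or Student.

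The results depend on the independence of $\varepsilon$ and $X$ and on the product form of the selection. They hold for each fixed $P$. Since $\mathbf I$ is singular at the normal density, the Wald approximation should not be trusted close to it. The tuning constants in Section 4 were chosen to keep the proofs short, and we make no claim about small samples. If responses and covariates are both unbounded, Theorem 2 still applies, but we have not proved efficiency. The obstacle is that Lemma A.2 below handles two summands and not three. Vector responses are not covered.

## APPENDIX: PROOFS

**A.1. Proof of Lemma 1.** All constants depend only on the quantities named in the lemma. For $\delta\in[-1,1]^m$ with $\delta_i=0$ at the roots, define $x_i$ and $\mu_{b,\delta}$ by (3.2) and (3.3) with $u_i+\delta_i$ in place of $u_i$. Change variables from $(v_1,\dots,v_m)$ to $(t,\delta)$, and relabel $y$ in the second term of $G_b$. For any bounded function $\Psi$ of $m$ observations this gives

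$$E[G_b\Psi]=\operatorname*{Av}_\delta\int k\Big[\Psi(x,y)\prod_if(y_i-\beta^Tx_i)-\Psi(x,y^\sigma)\prod_if(y_{\sigma(i)}-\beta^Tx_i)\Big]d\mu_{b,\delta},\tag{A.1}$$

where the average is over $|\delta_i|\le h$, $i\ne i^*$. On the support of $k$ all variables stay in a compact set, whose measure is bounded by (R3). The factors $a$ and $f$ are Lipschitz in $(b,\delta)$ there. Taking $\Psi=1$ shows that $M$ is Lipschitz and

$$|EG_b-M(b)|\le Ch.\tag{A.2}$$

Next take $\Psi=\sum_i\gamma(x_i,y_i)$. The integral in (A.1) splits into $2m$ terms. In the term containing $\gamma(x_i,y_i)$ or $\gamma(x_i,y_{\sigma(i)})$, use $v_i$ instead of $t_{i^*}$ as a variable of integration. This splits off the measure $P$ for the argument of $\gamma$. What remains is an integral of bounded Lipschitz factors over a set of bounded measure.

Hence the integral equals $E[g_{b,\delta}\gamma]$, where $g_{b,\delta}$ is bounded and is Lipschitz in $(b,\delta)$ for the supremum norm. For $(b,\delta)=(\beta,0)$ this proves (3.5) and the statement preceding it, with $g=g_{\beta,0}$. It also shows that the linear term in the Hoeffding decomposition of $H_n(b)$ is $\mathbb P_n\bar g-E\bar g$, where

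$$\bar g=\operatorname*{Av}_\delta g_{b,\delta},\qquad|\bar g-g|\le C(h+|b-\beta|).\tag{A.3}$$

PROOF OF (a). Put $\eta=b-\beta$ and $\varepsilon_i=y_i-u_i$. By (3.5),

$$-E[g\,\mathbf s^T]\eta=\int k\sum_i\eta^Tx_i\,[\varphi'(\varepsilon_i)-\varphi'(\varepsilon_{\tau(i)})]\,d\Lambda.\tag{A.4}$$

This is $O(|\eta|)$ because $\varphi'f=f'$ is bounded. So it suffices to consider small $\eta$.

The bracket in (3.4) equals $\prod_if(\varepsilon_i+\eta^Tx_i)-\prod_if(\varepsilon_{\tau(i)}+\eta^Tx_i)$. Expand both products about their common value at $\eta=0$. Up to $O(|\eta|^2)$ we obtain the terms

$$\eta^Tx_i\prod_{l\ne j}f(\varepsilon_l)\int_0^1f'(\varepsilon_j+\theta\eta^Tx_i)\,d\theta,$$

with a plus sign for $j=i$ and a minus sign for $j=\tau(i)$. In either case $\varepsilon_j=y_j-o_j(y)-t_{i^*}$. For fixed $\theta$, substitute $t_{i^*}-\theta\eta^Tx_i$ for $t_{i^*}$. This affine map has slope $1+O(|\eta|)$, moves the support by $O(|\eta|)$ and removes the shift from the argument of $f'$. The other factors form a compactly supported function of $t_{i^*}$ whose supremum and Lipschitz constant are $O(|\eta|)$. So the shift can be dropped with an error $O(|\eta|^2)$. Replacing $b$ by $\beta$ in $x_i$ and $\mu_b$ costs another $O(|\eta|^2)$ and leaves (A.4). $\square$

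PROOF OF (b) AND (c). The density of $(b^TX,W,Y)$ with respect to $du\,Q(dw)B(dy)$ is bounded. Fix $j\geq1$ of the $m$ observations and integrate $F_b$ over the remaining $u_i$. An orbit without a fixed observation contributes a bounded factor. In an orbit of size $l$ with $j'\ge1$ fixed observations, each free $u_i$ is confined to an interval of length $4h$. Such an orbit contributes at most $(4h)^{l-j'}(2h)^{1-l}\le Ch^{1-j'}$. The same holds with permuted responses.

Thus the conditional expectation of $|G_b|$ given $j$ observations is at most $Ch^{1-j}$, and in particular $E|G_b|\le C$. A Hoeffding component $G^{(j)}$ of order $j$ is a signed sum of conditional expectations of $G_b$ given at most $j$ observations ([16], Section 11.4). Therefore

$$|G^{(j)}|\le Ch^{1-j},\qquad\|G^{(j)}\|_2^2\le Ch^{1-j}.$$

Let $U^{(j)}$ be its average over ordered $j$-tuples, and let $p$ be even. In the expansion of $E(U^{(j)})^p$ a term vanishes unless each index in it occurs at least twice. There are $O(n^{jp/2})$ such terms, and Hölder's inequality gives $\|U^{(j)}\|_p\le C_pn^{-j/2}\|G^{(j)}\|_p$.

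For $p=2$ and $j\ge2$ this is $O(n^{-1/2}(nh)^{-1/2})=O(n^{-5/7})$. Together with (A.2), (A.3) and $Eg=0$ it yields (b). For $p=16S$ and $j\le3$ the bound is $O(n^{-3/2}h^{-2})=O(n^{-5/14})$, which with (A.2) yields (c). $\square$

**A.2. Proof of Theorem 1 (identification).** Indices are taken modulo 3. For $r\ne0$ and $y_1<y_2<y_3$ define

$$\Delta_{r,y}\varphi(z)=\sum_i[\varphi(z+y_i+ry_{i+1})-\varphi(z+y_{i-1}+ry_{i+1})],$$

$$\Phi_{r,y}(z)=\int_{y_1}^{y_2}\int_{y_2}^{y_3}\int_p^q\varphi\big(z+p+q+(r-1)\xi\big)\,d\xi\,dq\,dp.$$

Carrying out the three integrations with $\varphi'''$ in place of $\varphi$ gives

$$\Delta_{r,y}\varphi=r(r-1)\,\Phi_{r,y}''',\qquad\frac{d}{dr}\Big|_{r=1}\Delta_{r,y}\varphi=\Phi_{1,y}'''.\tag{A.5}$$

This holds for smooth $\varphi$ and hence, in the sense of distributions, for continuous $\varphi$.

LEMMA A.1. *Assume* (ID). *Let $\mathcal E=\Omega_Y$ in cases* (a) *and* (b), *and let $\mathcal E$ be any nondegenerate interval in case* (c). *For every $r\ne0$, including $r=1$, there are $y_1<y_2<y_3$ in $\mathcal E$ such that $\Phi_{r,y}$ is not a polynomial of degree at most two.*

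PROOF. Suppose the contrary. Up to a positive factor, $\Phi_{r,y}(z)=\int\varphi(z+\xi)\,\rho(d\xi)$ for a probability measure $\rho=\rho_{r,y}$ with compact support. Hence $\Phi_{r,y}$ tends to $-\infty$ at both ends, and its quadratic coefficient is negative. This contradicts the tail condition in case (b). In case (c), let the triple shrink to a point. Then a translate of $\varphi$ is a pointwise limit of quadratic polynomials, so $f$ is normal.

Consider case (a). The function $\max\varphi-\varphi$ is nonnegative, and its moving average with respect to $\rho$ grows quadratically. Integration gives $\int_{-T}^T|\varphi|=O(T^3)$, so $\varphi$ is a tempered distribution. Suppose that the support of its Fourier transform contains a point $\omega\ne0$. Since $\Phi_{r,y}'''=0$, we have $\int\chi_\omega\,d\rho_{r,y}=0$ for every triple.

Now apply (A.5) to $\chi_\omega$ instead of $\varphi$. At $z=0$ the left sides are, up to nonzero factors, the determinants at $y_1,y_2,y_3$ of the functions

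$$1,\ \chi_\omega(y),\ \chi_{r\omega}(y)\quad(r\ne1),\qquad\text{respectively}\qquad1,\ \chi_\omega(y),\ y\chi_\omega(y)\quad(r=1).$$

All these determinants vanish, so the three functions are linearly dependent on $\Omega_Y$. The first two are independent by richness.

If $r\neq1$, then $\chi_{r\omega}=\alpha+\alpha'\chi_\omega$ on $\Omega_Y$. Thus $|\alpha+\alpha'z|=1$ for three points $z$ of the unit circle. A line meets the circle at most twice, so $\alpha\alpha'=0$. Then $\chi_{r\omega}$ or $\chi_{(r-1)\omega}$ is constant on $\Omega_Y$, contrary to richness. If $r=1$, then $y=\alpha'+\alpha\chi_{-\omega}(y)$ on $\Omega_Y$. This puts three distinct real numbers on a circle, which is impossible.

The Fourier transform of $\varphi$ is therefore supported at the origin, and $\varphi$ is a polynomial. Averaging preserves the degree, so $\varphi$ is quadratic and $f$ is normal. $\square$

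PROOF OF (a). Suppose $M(b)=0$ for all hexagon weights. Write $\beta^Tx=r\,b^Tx+\zeta^Tw$ with $r=\beta_1/b_1$. We have to show $r=1$ and $\zeta=0$. Parametrize the hexagons by $u_i=t-y_{i+1}$, and put

$$\Psi(z;w,y)=\sum_i[\varphi(z+y_i+ry_{i+1}-\zeta^Tw_i)-\varphi(z+y_{i-1}+ry_{i+1}-\zeta^Tw_i)].$$

The two products in (3.4) agree $\mu_b$-almost everywhere, that is, $\Psi(-rt;w,y)=0$.

In cases (ID)(a), (b), $\mu_b$ is equivalent to $dt\,Q^3B^3$, and we set $\mathcal S=(\operatorname{supp}Q)^3\times\Omega_Y^3$. In case (c), $\mu_b$ is equivalent to $dt\,A^3$ in the coordinates $(t,x)$, and $\Psi(-rt;w,y)=\Psi(t;w,\bar y)$ with $\bar y_{i+1}=-b^Tx_i$. Here we let $\mathcal S$ consist of all $(w,\bar y)$ with $x_1,x_2,x_3\in\operatorname{supp}A$. In every case continuity gives

$$\Psi(z;w,y)=0\qquad\text{for all }z\in\mathbb R,\ (w,y)\in\mathcal S.$$

There are a point $w^\circ$ and a set $\mathcal E$ as in Lemma A.1 with two properties:

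(i) $(w^\circ,w^\circ,w^\circ;y)\in\mathcal S$ for all $y\in\mathcal E^3$.

(ii) For each $\zeta\ne0$, $\mathcal S$ contains a point $(w^\circ,w^\circ,\tilde w;y)$ with $y_2\ne y_3$ and $d=\zeta^T(\tilde w-w^\circ)\ne0$.

In cases (a) and (b) this follows directly from (R2). In case (c), continuity of $a$ in $v$ shows that $\operatorname{supp}A$ contains a segment on which $w=w^\circ$ is constant. Take for $\mathcal E$ its image under $-b^Tx$, and for (ii) choose $x_1\neq x_2$ on the segment.

By (i), $\Delta_{r,y}\varphi=0$ for all triples in $\mathcal E$. So $r=1$ by (A.5) and Lemma A.1. For $r=1$, the function $\Psi$ vanishes identically whenever $w_1=w_2=w_3$. Suppose $\zeta\ne0$, and compare the point in (ii) with $(w^\circ,w^\circ,w^\circ;y)$. Only the third summand differs. It follows that $\varphi(z+c)-\varphi(z)$ has period $d$, where $c=y_3-y_2\ne0$. The mean of $\varphi$ over $[jc,jc+|d|]$ is then an affine function of $j\in\mathbb Z$. This is impossible, since $\varphi$ tends to $-\infty$ at both ends. $\square$

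PROOF OF (b). Suppose $E[g\,\mathbf s^T]\eta=0$ for all hexagon weights, and write $\eta^Tx=\alpha\,\beta^Tx+\zeta^Tw$. The cycle sum $\partial(\eta^T\mathbf s)$ vanishes $\Lambda$-almost everywhere. It equals the derivative at $z=-t$ of the locally Lipschitz function

$$\Psi^\circ(z;w,y)=\sum_i(\alpha y_{i+1}-\zeta^Tw_i)\,[\varphi(z+y_i+y_{i+1})-\varphi(z+y_{i-1}+y_{i+1})].$$

Here we used that the three brackets add up to zero. For the same reason $(-t,y)$ may be replaced by $(t,\bar y)$ in case (c). As before, now with $b=\beta$, we find that $\Psi^\circ$ is constant in $z$ for every $(w,y)\in\mathcal S$.

By (i) and (A.5), $\alpha\Phi_{1,y}'''=0$ for all triples in $\mathcal E$. So $\alpha=0$ by Lemma A.1. If $\zeta\ne0$, then (ii) shows that $\varphi(z+c)-\varphi(z)$ is constant, which was excluded above. Hence $\eta=0$. $\square$

*The two counterexamples.* Put $u=\beta^Tx$ and omit additive constants. If $\varphi(z)=-(z-\mu)^2/(2\sigma^2)$ and $\tilde\varphi=2\varphi$, then

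$$\varphi(y-u)-\tilde\varphi(y-u/2)=(y-\mu)^2/(2\sigma^2)-u^2/(4\sigma^2).$$

Next let $\chi_\omega$, $\omega\neq0$, take at most two values on $\Omega_Y$. Two distinct points of the unit circle have distinct squares or distinct cubes. So there are $j\in\{2,3\}$ and $\alpha,\alpha'\in\mathbb C$ with $\chi_\omega-\alpha\chi_{j\omega}=\alpha'$ on $\Omega_Y$. For $\varphi(z)=-z^2/2+\cos\omega z$ and $\tilde\varphi(z)=-jz^2/2+\operatorname{Re}[\alpha\chi_{j\omega}(z)]$ we get, for $y\in\Omega_Y$,

$$\varphi(y-u)-\tilde\varphi(y-u/j)=\tfrac12(j-1)y^2-\tfrac12(1-1/j)u^2+\operatorname{Re}[\alpha'\chi_{-\omega}(u)].$$

In both examples the term in $y$ does not affect the distribution of $X$ given $Y$. The exponential of the terms in $u$ is bounded and Lipschitz and can be absorbed in $a$.

**A.3. Proof of Theorem 2 (normality).** By Theorem 1(b), $\mathbf D^\circ$ is injective. If $\eta^T\mathbf s^*=0$, then $\mathbf D\eta=0$ and hence $\eta=0$. Thus $\mathbf I$ is positive definite.

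*The preliminary estimate.* Theorem 1, Lemma 1(a) and compactness give $|\mathbf M^\circ(b)|\ge c|b-\beta|$ on $\Theta$ for some $c>0$. The grid has $O(n^{S/3})$ points. By Lemma 1(c), the maximum $R_n$ of $|\mathbf H_n^\circ-\mathbf M^\circ|$ over the grid satisfies

$$\|R_n\|_{16S}=O(n^{1/48-5/14})=o(n^{-1/3}).$$

If $b_n$ is a grid point nearest to $\beta$, then

$$c|\tilde\beta-\beta|\le|\mathbf M^\circ(b_n)|+2R_n.$$

So with probability tending to one, $\tilde\beta$ lies in a nonrandom set of boundedly many grid points within $O(n^{-1/3})$ of $\beta$. Stochastic orders which hold for all such nonrandom sequences therefore hold for $\tilde\beta$. This is Le Cam's discretization argument; compare [16], Section 5.7.

*The estimates of $\mathbf D$ and $\boldsymbol\Gamma$.* For nonrandom $b=\beta+O(n^{-1/4})$, Lemma 1 gives

$$\mathbf H_n(b)=\mathbb P_n\mathbf g-\mathbf D(b-\beta)+O_P(n^{-4/7}+|b-\beta|^2).\tag{A.6}$$

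Taking differences yields $\hat{\mathbf D}-\mathbf D=O_P(n^{-1/4})$.

Let $b=\beta+O(n^{-1/3})$. In each block, $\sqrt q\,\mathbf H_q(b)$ differs from $\sqrt q\,\mathbb P_q\mathbf g$ in $L_2$ by

$$O(q^{-1/14}+q^{1/2}n^{-1/3})=O(n^{-1/28}).$$

The $q$ vectors $\sqrt q\,\mathbb P_q\mathbf g$ are independent and centered, with covariance $\boldsymbol\Gamma$. Their fourth moments are bounded because $|\mathbf g|$ is bounded. Hence, in Hilbert–Schmidt norm,

$$\hat{\boldsymbol\Gamma}(b)-\boldsymbol\Gamma=O_P(n^{-1/28}).\tag{A.7}$$

For $b=\beta$, (A.6) and (A.7) prove the Corollary; they do not use (ID).

*The final step.* Put $\mathbf K_n=\mathbf D^T(\boldsymbol\Gamma+\lambda_n\mathbb I)^{-1}$. Both $\boldsymbol\Gamma$ and $\hat{\boldsymbol\Gamma}$ are positive semidefinite, so the resolvent identity gives

$$\hat{\mathbf K}=O_P(\log n),\qquad\hat{\mathbf K}-\mathbf K_n=O_P(n^{-1/28}\log^2n).$$

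Define $T:L_2(P)\to\ell_2$ by $T\gamma=E[\mathbf g\gamma]$. Then $\boldsymbol\Gamma=TT^*$, the columns of $\mathbf D$ are the $Ts_l$, and $\mathcal C=(\ker T)^\perp$. The $l$th component of $\mathbf K_n\mathbf g$ is $T^*T(T^*T+\lambda_n\mathbb I)^{-1}s_l$. By the spectral theorem it converges in $L_2(P)$ to $s_l^*$. It follows that

$$\hat{\mathbf I}=E[(\mathbf K_n\mathbf g)\,\mathbf s^T]+o_P(1)=\mathbf I+o_P(1),\qquad\sqrt n\,\hat{\mathbf K}\mathbb P_n\mathbf g=\sqrt n\,\mathbb P_n\mathbf s^*+o_P(1).$$

Finally, (4.1) and (A.6) give

$$\hat\beta-\beta=\hat{\mathbf I}^{-1}\hat{\mathbf K}\big[\mathbb P_n\mathbf g+(\hat{\mathbf D}-\mathbf D)(\tilde\beta-\beta)+O_P(n^{-4/7})\big].$$

The last two terms contribute $O_P(n^{-4/7}\log n)=o_P(n^{-1/2})$, which proves (5.1). $\square$

**A.4. Proof of the results in Section 6.** We use a truncation device known from optimal transport [15].

LEMMA A.2. *Let $\gamma\in L_2(P)$ be the sum of two measurable functions, each depending on only one of $x$, $y$ and $\varepsilon$. Then $\gamma\in\mathcal N$.*

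PROOF. Truncation $[\,\cdot\,]_K$ to the interval $[-K,K]$ is odd and 1-Lipschitz. Hence $|[p]_K+[q]_K|\le|p+q|$. Truncate both summands and apply dominated convergence. $\square$

PROOF OF THEOREM 3. Let $\gamma\in L_2(P)$ be orthogonal to $\mathcal C$. By (3.5), $\partial\gamma=0$ holds $\Lambda$-almost everywhere for every pattern. This property is unaffected by changing $\gamma$ on a $P$-null set or by adding measurable functions of $x$, of $y$ or of $\varepsilon$. We have to show $\gamma\in\mathcal N$.

*Step 1: A common form for both cases.* Under (E1), use the coordinates $(u,w,y)$ with $u=\beta^Tx$. The ties give

$$\gamma(u,w,y)-\gamma(u,w,y^\circ)=\gamma(u,w^\circ,y)-\gamma(u,w^\circ,y^\circ)$$

almost everywhere for $du\,Q^2B^2$. By Fubini's theorem we can fix $(w^\circ,y^\circ)$ such that this holds for almost all $(u,w,y)$. Since $f$ and $a(\cdot,w^\circ)$ are positive and continuous, we can also arrange that $\gamma_1(u,y)=\gamma(u,w^\circ,y)$ is locally square integrable for $du\,B(dy)$. Then $\gamma-\gamma_1$ is a function of $x$. Under (E2) we simply take $\gamma_1=\gamma$. Now write

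$$(\xi,z,\kappa(z),\lambda)=\begin{cases}(u,\ y,\ y,\ B)&\text{under (E1)},\\(y,\ x,\ \beta^Tx,\ A)&\text{under (E2)}.\end{cases}$$

In both cases $\lambda$ is finite, $\kappa$ is bounded on its support and $\varepsilon=\pm(\kappa(z)-\xi)$. With respect to $d\xi\,\lambda(dz)$, the function $\gamma_1(\xi,z)$ is locally square integrable, and the density of $(\xi,z)$ under $P$ is positive and at most $Cf(\varepsilon)$. With $\kappa_i=\kappa(z_i)$, the hexagons give

$$\sum_i[\gamma_1(t-\kappa_{i+1},z_i)-\gamma_1(t-\kappa_{i+1},z_{i-1})]=0\tag{A.8}$$

almost everywhere for $dt\,\lambda^3$.

*Step 2: Reduction to a periodic function.* Fix $z_1,z_2$ with $d=\kappa_2-\kappa_1>0$ such that (A.8) holds for almost all $(t,z_3)$ and $\gamma_1(\cdot,z_1)$, $\gamma_1(\cdot,z_2)$ are locally square integrable. Solve

$$c(\kappa_2-\xi)-c(\kappa_1-\xi)=\gamma_1(\xi,z_2)-\gamma_1(\xi,z_1)\tag{A.9}$$

recursively, starting from $c=0$ on $[0,d)$. Put $p(\xi)=\gamma_1(\xi,z_1)-c(\kappa_1-\xi)$ and

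$$\gamma_2(\xi,z)=\gamma_1(\xi,z)-p(\xi)-c(\kappa(z)-\xi).$$

The function $\gamma_2$ is locally square integrable, has the same cycle sums as $\gamma_1$ and vanishes for $z=z_1,z_2$. For $\gamma_2$, equation (A.8) reduces to $\gamma_2(t-\kappa_1,z_3)=\gamma_2(t-\kappa_2,z_3)$. Thus $\gamma_2$ has period $d$ in $\xi$, and it has a Fourier expansion

$$\gamma_2(\xi,z)=\sum_{\omega\in(2\pi/d)\mathbb Z}c_\omega(z)\chi_\omega(\xi)\tag{A.10}$$

in $L_2([0,d]\times\lambda)$. Finite Fisher information implies $\int|f'|<\infty$, and

$$\sum_{j\in\mathbb Z}f(\varepsilon+jd)\le d^{-1}+\int|f'|.$$

Hence $\gamma_2\in L_2(P)$, and (A.10) converges in $L_2(P)$, too. The difference $\gamma-\gamma_2$ is a function of $\varepsilon$ plus a function of $x$ under (E1), and a function of $\varepsilon$ plus a function of $y$ under (E2). By Lemma A.2 it belongs to $\mathcal N$. It remains to show that the real and imaginary parts of each term of (A.10) belong to $\mathcal N$.

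*Step 3: The Fourier terms.* Each term is a weighted average of translates of $\gamma_2$ in $\xi$. A common translation of the $\xi$-coordinates of a cycle preserves the null sets of $\Lambda$ for hexagons, and under (E1) for all patterns. So each term has vanishing cycle sums for these patterns.

The term with $\omega=0$ is a function of $z$ and belongs to $\mathcal N$. For $\omega\ne0$, (A.8) says that the determinant of $1$, $\chi_{-\omega}\circ\kappa$ and $c_\omega$ at $z_1,z_2,z_3$ vanishes $\lambda^3$-almost everywhere. Their Gram determinant in $L_2(\lambda)$ then vanishes, so they are linearly dependent. Unless $\chi_\omega\circ\kappa$ is constant $\lambda$-almost everywhere, we obtain

$$c_\omega(z)\chi_\omega(\xi)=\alpha\chi_\omega(\xi)+\alpha'\chi_{-\omega}(\kappa(z)-\xi),$$

which has the required form. This finishes case (E2), where $\kappa$ has a continuous distribution.

*Step 4: Designs in an arithmetic progression.* Assume (E1), and let $\chi_\omega$ be constant on $\Omega_Y$ with $\omega\ne0$. Then $\Omega_Y$ is a finite subset of some $y^\circ+(2\pi/\omega)\mathbb Z$. Let $(n_y)_{y\in\Omega_Y}$ be integers, not all zero, with $\sum n_y=\sum n_yy=0$. List each $y$ with multiplicity $n_y^+$ as $y_1,\dots,y_l$, and with multiplicity $n_y^-$ as $y_{l+1},\dots,y_{2l}$.

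This vector is an atom of $B^{2l}$ and lies in the set $\mathcal Y$ of the double cycle. Its offsets are sums of differences of design points, so $\chi_\omega(o_i)=1$. The cycle sum of $c_\omega(y)\chi_\omega(u)$ is therefore

$$[\chi_\omega(t_1)-\chi_\omega(t_{l+1})]\sum_yn_yc_\omega(y).$$

It vanishes for almost all $(t_1,t_{l+1})$, so $\sum n_yc_\omega(y)=0$. The two constraints on $(n_y)$ can be written with integer coefficients. Hence their integer solutions span the orthogonal complement of the functions $1$ and $y$ on $\Omega_Y$, and $c_\omega(y)=\alpha+\alpha'y$. Using $y=u+\varepsilon$ we get

$$c_\omega(y)\chi_\omega(u)=(\alpha+\alpha'u)\chi_\omega(u)+\alpha'\chi_\omega(y^\circ)\,\varepsilon\chi_{-\omega}(\varepsilon).$$

The left side is bounded, so Lemma A.2 applies. Thus $\gamma\in\mathcal N$. $\square$

PROOF OF THEOREM 4. The function $\psi=\sqrt f$ has a square integrable derivative. We first show that $b\mapsto\psi(y-b^Tx)$ is differentiable at $\beta$ in $L_2(A\times B)$. After writing the increment as an integral of the derivative along a segment, it suffices to check that

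$$\iint|x|^2\,[\psi'(y-b^Tx)-\psi'(y-\beta^Tx)]^2\,A(dx)B(dy)\to0\qquad\text{as }b\to\beta.$$

Under (E1), bound $|x|^2a$ by its supremum over $v$ and integrate over $v$ first. Under (E2), bound the density of $B$ and integrate over $y$ first. In both cases the inner integral is uniformly bounded. It tends to zero because invertible affine substitutions act continuously on $L_2(\mathbb R)$. Dominated convergence gives the claim.

Now take smooth, compactly supported, vector-valued $c_1,c_2,c_3$. The probability measures proportional to

$$\exp\{\theta^T[c_1(x)+c_2(y)+c_3(y-b^Tx)]\}\,f(y-b^Tx)\,A(dx)B(dy)$$

form a submodel of (2.1). By the above it is differentiable in quadratic mean at $(b,\theta)=(\beta,0)$. Its scores are the centered versions of $\mathbf s$ and $c_1+c_2+c_3$. Together with the constants, the latter are dense in $\mathcal N$. So the efficient score is the projection of $\mathbf s$ on $\mathcal N^\perp$, which equals $\mathbf s^*$ by Theorem 3.

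If the efficient information $\mathbf I$ is nonsingular, then every regular limit distribution is a convolution with $N(0,\mathbf I^{-1})$, and an estimator with the expansion (5.1) is regular ([16], Theorem 25.20 and Lemmas 25.23 and 25.25). Hence (a) follows from Theorem 2.

For (b), let first $f$ be the $N(\mu,\sigma^2)$ density. Then

$$\beta^T\mathbf s=(y^2-\varepsilon^2-u^2-2\mu u)/(2\sigma^2).$$

Since $y$ or $u$ is bounded, Lemma A.2 gives $\beta^T\mathbf s\in\mathcal N$. If the design has two points, then (A.9) represents any function of $(u,y)$ as $p(u)+c(\varepsilon)$. This applies to $\beta^T\mathbf s=-u\varphi'(y-u)$, which again belongs to $\mathcal N$. In both cases $\mathbf I\beta=0$.

There are then one-parameter submodels with slope $(1+t)\beta$ whose scores have arbitrarily small norm. For these, the limiting total variation distance between the distributions of the sample at $t=0$ and at $t=n^{-1/2}$ is arbitrarily small. The limit distribution of a regular estimator would therefore be invariant under translation by $\beta\ne0$, which is impossible.

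The last assertion follows because (EF), a rich design and nonnormal errors together imply (ID). $\square$

## REFERENCES

[1] BICKEL, P. J. and RITOV, Y. (1987). Efficient estimation in the errors in variables model. *Ann. Statist.* **15** 513–540.

[2] BICKEL, P. J. and RITOV, Y. (1991). Large sample theory of estimation in biased sampling regression models. I. *Ann. Statist.* **19** 797–816.

[3] BLASCHKE, W. and BOL, G. (1938). *Geometrie der Gewebe*. Springer, Berlin.

[4] CARRASCO, M. and FLORENS, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* **16** 797–834.

[5] CHEN, K. (2001). Parametric models for response-biased sampling. *J. Roy. Statist. Soc. Ser. B* **63** 775–789.

[6] CHEN, K., LIN, Y., YAO, Y. and ZHOU, C. (2014). Regression analysis with response-biased sampling. arXiv:1412.6608.

[7] DIACONIS, P. and STURMFELS, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* **26** 363–397.

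[8] JEWELL, N. P. (1985). Least squares regression with data arising from stratified samples of the dependent variable. *Biometrika* **72** 11–21.

[9] KALBFLEISCH, J. D. (1978). Likelihood methods and nonparametric tests. *J. Amer. Statist. Assoc.* **73** 167–170.

[10] KOURIDAKIS, A., MEHROTRA, A., KALAVASIS, A. and CARAMANIS, C. (2026). Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534.

[11] LIANG, K.-Y. and QIN, J. (2000). Regression analysis under non-standard situations: A pairwise pseudolikelihood approach. *J. Roy. Statist. Soc. Ser. B* **62** 773–786.

[12] OSIUS, G. (2009). Asymptotic inference for semiparametric association models. *Ann. Statist.* **37** 459–489.

[13] PRENTICE, R. L. and PYKE, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika* **66** 403–411.

[14] REIERSØL, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* **18** 375–389.

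[15] SCHACHERMAYER, W. and TEICHMANN, J. (2009). Characterization of optimal transport plans for the Monge–Kantorovich problem. *Proc. Amer. Math. Soc.* **137** 519–529.

[16] VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press, Cambridge.

[17] ZHANG, K., ZHANG, J., HUANG, B., SCHÖLKOPF, B. and GLYMOUR, C. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. In *Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence*. AUAI Press.
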